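# Certifying Shared Gumbel Couplings from Few Inputs: Pool Size, Logit Precision, and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier who trusts a sampler's marginals at auxiliary inputs can certify the shared Gumbel joint law of two targets to accuracy $\rho$ with order $\rho^{-4/3}$ calls, instead of $\rho^{-2}$. Each auxiliary input is one more marginal taken on trust. We ask how many are needed. We assume exact marginals, a fixed alphabet of at least four labels, and targets whose coordinates and interior log-ratio span are bounded away from zero. For the best deterministic pool of $M$ inputs, we prove that the optimal cost at failure probability $\delta$ has order
$$\log(1/\delta)\left[\rho^{-4/3}+\frac{(\log M)^3}{M^2\rho^2}\right].$$
Thus order $\rho^{-1/3}\log^{3/2}(1/\rho)$ inputs are necessary and sufficient for the unrestricted rate. If the targets and queries instead have logits on a grid of step $\gamma$, with masking allowed, the second term becomes $\gamma^2\log(1/\gamma)\rho^{-2}$. Both laws hold for seeds and for calls, and the lower bounds allow adaptation and stopping within the pool. The upper bounds use a multiscale family of sliding boxes. The lower bounds use a quantitative form of an invariant from translational scissors congruence.

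## 1 Introduction

Running one Gumbel race at several inputs couples the resulting categorical samples. Counterfactual models and speculative decoding both rely on this joint law (Oberst & Sontag, 2019; Daliri et al., 2025). Anonymous (2026) studies how to certify it at a target pair when seeds are hidden but reusable and every single-input marginal is promised to be correct.

Outside an exceptional class of pairs, that work finds two regimes. A fixed finite pool of inputs needs order $\rho^{-2}$ seeds, with a constant depending on the pool. A pool that grows as $\rho\downarrow0$ can achieve $\rho^{-4/3}$. The construction given there uses order $\rho^{-1}$ quadrature inputs, in addition to its pilot inputs.

A certificate is valid only if the promise holds at the inputs it relies on, so the size of the pool measures how much is being assumed. We determine what each pool size buys. We also treat finite-precision interfaces, which restrict the spacing of the inputs instead of their number. Under the assumptions of Section 2, our results are the following.

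- **Pool size.** The smallest variance left after regressing the target table on the outputs at $M$ inputs has order $(\log M)^3/M^2$. The lower bound covers all input locations and all real coefficients.
- **Logit precision.** For the full grid of step $\gamma$, that variance has order $\gamma^2\log(1/\gamma)$.
- **Certification cost.** In both settings, residual variance $v$ gives optimal cost $\Theta(\log(1/\delta)[\rho^{-4/3}+v\rho^{-2}])$, uniformly in the accuracy and the budget.

**Relation to existing work.** The model and the unrestricted $4/3$ exponent are due to Anonymous (2026). We also borrow that paper's reduction to wedges, which builds on the anchors of Moulton & Jiang (2018), together with its marginal-repair branch and its use of pilots with fresh audits. Our contribution is the sharp dependence on the pool, including the logarithms.

Projection onto functions with known means underlies estimation with known marginals (Bickel et al., 1991) and Monte Carlo with many control variates (Portier & Segers, 2019). Optimizing the pool makes this a problem of nonlinear approximation (DeVore, 1998). Our construction uses the classical linear box spline (de Boor et al., 1993). Our lower bound uses the polygon invariant of Hadwiger & Glur (1951). Such invariants decide whether exact dissections exist; see Lev & Liu (2019) and Khovanskii et al. (2026). We need an inequality relating the invariant to approximation error and the number of pieces.

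## 2 Model and the pool-restricted objective

A sampler is a measurable map $F(w,U)\in[n]$, where $w$ is a probability vector and $U$ is a hidden seed. It has *exact marginals* if $F(w,U)\sim w$ for every $w$. The reference is
$$G_w=\arg\min_{i:w_i>0}E_i/w_i,$$
with independent unit exponentials $E_i$ shared across inputs. Weight vectors are always understood to be normalized. For targets $p,q$, let $Y_{ij}$ indicate that the two target outputs are $i$ and $j$. Let $d(F)$ be the total variation distance between the target joint laws under $F$ and $G$.

A certificate reports $\widehat B\in[0,1]$. We require *honesty* and *reference completeness*:
$$\Pr_F\{d(F)\le\widehat B\}\ge1-\delta\ \text{ for every exact-marginal }F,\qquad \Pr_G\{\widehat B\le\rho\}\ge1-\delta .$$
The verifier may open independent seeds, return to earlier ones, randomize, adapt, and stop at will.

A *pool* is a deterministic set $S\supseteq\{p,q\}$ containing every input that the verifier might query. It may depend on $p,q,\rho,\delta$. We write $\mathcal C(S)$ for the optimal cost within $S$. Every statement about $\mathcal C$ holds for each of three costs: expected seeds under $G$, expected calls under $G$, and a deterministic cap on calls under all samplers. The *grid pool* is
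$$S_\gamma=\{\operatorname{softmax}(u):u\in(\gamma\mathbb Z\cup\{-\infty\})^n,\ u\not\equiv-\infty\}.$$

Sort the ratios $r_i=q_i/p_i$ and put $D=\log(r_{(n-1)}/r_{(2)})$. When $D=0$, three inputs already give the optimal rate (Anonymous, 2026). Throughout, we therefore fix $n\ge4$ and $\eta>0$ and assume
$$p_i,q_i\ge\eta\quad(i\in[n]),\qquad D\ge\eta. \tag{1}$$
Constants $c,C,\rho_0$ and those in $O(\cdot)$ and $\asymp$ depend only on $n$ and $\eta$.

## 3 The best residual variance of a pool

### 3.1 Two approximation laws

Let $\mathcal H_S$ be the linear span of the indicators $\mathbf 1\{G_w=i\}$ with $w\in S$. Define
$$v(S)=\sum_{i,j}\ \inf_{V\in\mathcal H_S}\mathbb E_G(Y_{ij}-V)^2 .$$

**Theorem 3.1 (Residual variance).** *Assume (1). For every $M\ge2$,*
$$\inf_{|S|\le M}v(S)\asymp\frac{(\log M)^3}{M^2}.$$
*For every $0<\gamma\le1/2$ with $p,q\in S_\gamma$,*
$$v(S_\gamma)\asymp\gamma^2\log(1/\gamma).$$

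Appendix A proves the upper bounds and Appendix B the lower bounds.

### 3.2 Where the cubed logarithm comes from

After grouping labels, the task is to approximate a three-dimensional wedge $\{a>0,\ b>0,\ 0<t<\Delta\}$. Eight inputs give the indicator of any box in one of four oblique coordinate systems. Away from its edge $a=b=0$, the wedge is locally such a box, although the required coordinate system changes around the edge.

We join these local descriptions with piecewise linear hat functions. A hat is an average of sliding cubes in *each* of the four systems, so it is compatible with every local description. We discretize the slide with step $\varepsilon$. Each dyadic distance from the edge then costs order $1/\varepsilon$ inputs and contributes variance of order $\varepsilon^2$. With $L=\log(1/\varepsilon)$ scales, $M\asymp L/\varepsilon$ and the variance is $L\varepsilon^2\asymp L^3/M^2$.

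The converse shows that scales cannot share their inputs. The Hadwiger–Glur invariant of a convex polygon is the difference in length between its two sides in a given direction. For the polygons arising here, it is at most a constant times the square root of the area. This forces error at distance $R$ from the edge unless sufficiently large clusters of inputs are present. A counting argument shows that each cluster is useful essentially at one scale.

## 4 Optimal seed and call complexity within a pool

**Theorem 4.1 (Certification cost).** *Assume (1), $0<\rho\le\rho_0$, and $0<\delta\le1/4$. For every $M\ge2$,*
$$\inf_{|S|\le M}\mathcal C(S)\asymp\log(1/\delta)\left[\rho^{-4/3}+\frac{(\log M)^3}{M^2\rho^2}\right].$$
*For every $0<\gamma\le1/2$ with $p,q\in S_\gamma$,*
$$\mathcal C(S_\gamma)\asymp\log(1/\delta)\left[\rho^{-4/3}+\frac{\gamma^2\log(1/\gamma)}{\rho^2}\right].$$

Comparing the two terms gives the thresholds.

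**Corollary 4.2.** *Under the same assumptions, as $\rho\downarrow0$, cost $O(\rho^{-4/3}\log(1/\delta))$ is attainable with a pool of $M$ inputs if and only if $M=\Omega(\rho^{-1/3}\log^{3/2}(1/\rho))$. It is attainable on $S_\gamma$ if and only if $\gamma=O(\rho^{1/3}/\sqrt{\log(1/\rho)})$.*

Two further steps lead from Theorem 3.1 to Theorem 4.1. For the upper bound, locating every seed by binary search would lose a logarithm in calls. We run that search with a probability that increases near the edge. For the lower bound, the least-squares residual of an irregular pool may be too large to serve as a density perturbation. An $\ell^1$ penalty bounds it, and a rare branch repairs the resulting marginal errors. Appendix C gives both arguments.

## 5 Discussion

The fixed-pool and unrestricted regimes are the two ends of one law. Until the $4/3$ rate is reached, doubling a large pool divides the order of the cost by about four. The fast rate needs only $\frac13\log_2(1/\rho)+\frac12\log_2\log(1/\rho)+O(1)$ fractional bits per logit.

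Our lower-bound sampler is chosen after the pool. This is the appropriate order when the promise covers a stated list of inputs. We do not treat a small pool drawn secretly from a larger trusted set. We also leave aside growing alphabets, inexact marginals, and uniformity as $D\downarrow0$. Some of our comparison queries assign zero weight to labels, which the model permits. All results are proved analytically, and we report no experiments.

## A Multiscale pools

### A.1 Four-label coordinates and wedges

On $\mathbb X=\mathbb R^4/\mathbb R\mathbf 1$, use the norm $|y|=\max_i y_i-\min_i y_i$ and the coordinates
$$a=y_2-y_1,\qquad b=y_4-y_3,\qquad t=y_3-y_1 .$$
Then $\max(|a|,|b|,|t|)\le|y|\le|a|+|b|+|t|$. Let $\mathsf H(x)=\mathbf 1\{x>0\}$. Identities between indicators are understood almost everywhere.

A *probe* is a point $\ell\in\mathbb X$, with coordinates $(a_\ell,b_\ell,t_\ell)$. Its winner indicators are
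$$I_{\ell,i}(y)=\prod_{k\ne i}\mathsf H\big((y_k-\ell_k)-(y_i-\ell_i)\big).$$
A *box of type $i$* is a product of intervals in the coordinates $(y_k-y_i)_{k\ne i}$. The indicator of a bounded box of type $i$ is the alternating sum of $I_{\ell,i}$ over its eight corners.

Order the labels so that $r_1\le\dots\le r_n$. Take $2\le i\le k<j\le n-1$ with $\Delta=\log(r_{k+1}/r_k)>0$, and form the groups
$$A_1=\{i\},\quad A_2=[k]\setminus\{i\},\quad A_3=\{j\},\quad A_4=\{k+1,\dots,n\}\setminus\{j\}.$$
Put $\omega_l=\max(p_l,q_l/r_{k+1})$ and $y_m=\min_{l\in A_m}\log(E_l/\omega_l)$. The $y_m$ are independent, and their differences are logistic with bounded shifts.

Identify a probe $\ell$ with the input giving weight $\omega_le^{\ell_m}$ to $l\in A_m$. Under $G$, its winner lies in $A_m$ exactly when $I_{\ell,m}(y)=1$. The *wedge* of the triple is
$$W_{ijk}=I_{(0,0,0,0),1}\,I_{(0,0,\Delta,\Delta),3}=\mathsf H(a)\mathsf H(b)\mathbf 1\{0<t<\Delta\}. \tag{2}$$

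**Lemma A.1 (Anonymous, 2026, Appendix B).** *Let $S_0$ consist of the inputs $\max(p/p_i,q/q_i)$, $i\in[n]$, which include $p$ and $q$. Under $G$, each $Y_{ij}$ is a signed sum of $O(1)$ wedges and winner indicators from $S_0$.*

*Proof.* Label $i$ wins both targets exactly when it wins at $\max(p/p_i,q/q_i)$. This handles the diagonal.

The winner at $\max(p,q/x)$ is $G_p$ if $\min_lE_l/p_l<x\min_lE_l/q_l$, and is $G_q$ otherwise. If $G_p=i\ne j=G_q$, it switches once, at $x=(E_i/p_i)/(E_j/q_j)\in(r_i,r_j)$. Hence $Y_{ij}=0$ for $i>j$. The wedge $W_{ijk}$ says that $j$ wins at $x=r_k$ and $i$ wins at $x=r_{k+1}$. Thus $Y_{ij}=\sum_kW_{ijk}$ for $2\le i<j\le n-1$. Row and column sums determine the remaining cells. ∎

### A.2 Sliding boxes

Fix a wedge $W$. Let $\operatorname{dist}(y)$ be the distance from $y$ to its edge $\{a=b=0,\ 0\le t\le\Delta\}$. For small $\varepsilon>0$, put $L=\log(1/\varepsilon)$. Let $h$ be the least number $2^j\varepsilon$, $j\in\mathbb N$, with $h\ge\varepsilon\sqrt L$. The *scales* are the numbers $s=h,2h,4h,\dots$ below $L$.

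**Proposition A.2.** *There is $V=\sum_sV_s$, with each $V_s$ a linear combination of bounded box indicators, such that:*

1. *There are $O(L/\varepsilon)$ boxes, and their corners have coordinates in $\varepsilon\mathbb Z+\Delta\mathbb Z$.*
2. *The boxes of $V_s$ lie in $\{\operatorname{dist}<13s\}$, and their absolute coefficients sum to $O(1+1/s)$.*
3. *We have $\mathbb E_G(W-V)^2\le Ch^2$. For $6h\le x\le1$,*
$$\mathbb E_G[(W-V)^2;\ \operatorname{dist}>x]\le C\varepsilon^2\log(2/x).$$

*Proof.* **A partition of unity.** Let $\Lambda$ be the image of $\mathbb Z^4$ in $\mathbb X$. The planes $y_i-y_k\in s\mathbb Z$ form the standard Freudenthal triangulation, with vertex set $s\Lambda$. For $x\in s\Lambda$, the hat
$$T_{s,x}(y)=(1-|y-x|/s)_+$$
is affine on every simplex, equals one at $x$, and vanishes at the other vertices. Hence every continuous $f$ that is affine on these simplices equals $\sum_xf(x)T_{s,x}$. At most four hats are nonzero at any point.

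Let $\chi_s$ be the sum of the hats with $\operatorname{dist}(x)\le5s$. It takes values in $[0,1]$, equals one on $\{\operatorname{dist}\le4s\}$, and vanishes on $\{\operatorname{dist}\ge6s\}$. The triangulations are nested, so
$$\chi_{2s}-\chi_s=\sum_x\alpha_{s,x}T_{s,x},\qquad|\alpha_{s,x}|\le1 .$$
The sum runs over the $O(1+1/s)$ vertices with $4s<\operatorname{dist}(x)<12s$. If $s_*\ge L$ is twice the largest scale, then
$$W=W\chi_h+\sum_s\sum_x\alpha_{s,x}WT_{s,x}+W(1-\chi_{s_*}). \tag{3}$$

**Each piece is an average of boxes.** For such a vertex $x$, the ball $\{|y-x|<s\}$ misses one of $\{a=0\}$, $\{b=0\}$, and $\{0\le t\le\Delta\}$. Otherwise $\operatorname{dist}(x)<3s$. On this ball, $W$ therefore equals zero, the type-1 box $\mathsf H(a)\mathbf 1\{0<t<\Delta\}$, or the type-3 box $\mathsf H(b)\mathbf 1\{0<t<\Delta\}$.

For every type $i$,
$$(1-|y|)_+=\int_0^1\mathbf 1\{\theta-1<y_k-y_i<\theta\ \text{ for all }k\ne i\}\,d\theta. \tag{4}$$
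Indeed, the admissible $\theta$ form the interval from $\max_ky_k-y_i$ to $1+\min_ky_k-y_i$.

Apply (4) to $T_{s,x}$ with the type just found. Replace the integral by the average over $\theta=\varepsilon/s,2\varepsilon/s,\dots,1$. The integrand is the indicator of an interval, so the error is at most $\varepsilon/s$. Every cube used lies in the ball, and its product with $W$ is a box of the same type.

Define $V_s$ by making this replacement in the scale-$s$ term of (3). It has $O((1+s)/\varepsilon)$ boxes. Claims 1 and 2 follow.

**Error.** The hats used at scale $s$ are supported where $3s<\operatorname{dist}<13s$. Therefore
$$|W-V|\le\mathbf 1\{\operatorname{dist}<6h\}+\frac{C\varepsilon}{\operatorname{dist}}\mathbf 1\{\operatorname{dist}>3h\}+\mathbf 1\{\operatorname{dist}>4L\}.$$
Since $a$ and $b$ are independent shifted logistic variables, $\Pr_G(\operatorname{dist}<x)\le x^2$. Summing over dyadic shells gives $\mathbb E_G[\operatorname{dist}^{-2};\operatorname{dist}>x]\le C\log(2/x)$ for $x\le1$. Logistic tails give $\Pr_G(\operatorname{dist}>4L)\le C\varepsilon^4$. These bounds prove claim 3. ∎

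**Upper bounds in Theorem 3.1.** Take $S_0$ and the box corners for all wedges. This pool has $O(L/\varepsilon)$ inputs and $v(S)\le C\varepsilon^2L$. For a budget $M$, choose $\varepsilon=C\log M/M$. For the grid, choose $\varepsilon=\gamma$. Then $\Delta\in\gamma\mathbb Z$, and every input belongs to $S_\gamma$. If the required $\varepsilon$ is not small, the bound $v(S)\le1$ suffices.

## B Lower bounds for arbitrary pools

Let $\mathcal S\subset\mathbb X$ be finite and let $P_{\ell,i}$ be arbitrary real numbers. Put
$$Z=\sum_{\ell\in\mathcal S}\sum_{i=1}^4P_{\ell,i}I_{\ell,i}-\mathsf H(a)\mathsf H(b).$$
Integrals on $\mathbb X$ are with respect to $da\,db\,dt$.

**Theorem B.1.** *If $|\mathcal S|\le M$ and $M\ge2$, then $\int_{[-1,1]^3}Z^2\ge c(\log M)^3/M^2$. If instead, for each $i,k$, the differences $\ell_i-\ell_k$ lie in at most $n$ cosets of $\gamma\mathbb Z$, where $\gamma\le1/2$, then $\int_{[-1,1]^3}Z^2\ge c\gamma^2\log(1/\gamma)$.*

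We prove a planar inequality, apply it on slices, and then sum over scales.

### B.1 A quantitative Hadwiger–Glur inequality

Call a line in the $(a,b)$-plane *admissible* if $a$, $b$, or $a-b$ is constant on it. Suppose $f$ is locally constant off finitely many admissible lines. Define
$$J(f,\varphi)=\sum_x\int_{a-b=x}[f]\,\varphi\,da,$$
where $[f]$ is the jump as $a-b$ increases.

**Lemma B.2.** *On an axis-parallel square of side $s$, let $f=f_0+g_1(a)+g_2(b)$. Suppose $g_1,g_2$ are step functions and $f_0$ is locally constant off $m$ admissible lines. Then, for smooth $\varphi$ supported in the square,*
$$|J(f,\varphi)|\le C(1+m)\big(\|\varphi\|_\infty+s\|\nabla\varphi\|_\infty\big)\|f\|_2 .$$

*Proof.* Put
$$\tilde f(a,b)=f(a,b)-f(a_0,b)-f(a,b_0)+f(a_0,b_0).$$
Averaging over $(a_0,b_0)$ in the square shows that some generic choice gives $\|\tilde f\|_2\le4\|f\|_2$. This operation removes $g_1,g_2$ and preserves the diagonal jumps. The function $\tilde f$ is locally constant off $3m$ admissible lines. These cut the square into $O((1+m)^2)$ convex cells $K$, and
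$$J(f,\varphi)=\sum_K\tilde f|_K\,J(\mathbf 1_K,\varphi).$$

Let $w$ be the shortest of the ranges of $a$, $b$, and $a-b$ on $K$. A convex polygon attains its minimal width perpendicular to a side, so that width is at least $w/\sqrt2$. Its area is at least half the product of its diameter and minimal width. Thus $w\le C|K|^{1/2}$.

If the shortest range belongs to $a$ or $b$, each diagonal side has $a$-extent at most $w$. Then $|J(\mathbf 1_K,\varphi)|\le2w\|\varphi\|_\infty$. Otherwise each horizontal side has length at most $w$. Since $J(\mathbf 1_K,\varphi)$ differs from $\int_K\partial_b\varphi$ only by the integrals over those sides,
$$|J(\mathbf 1_K,\varphi)|\le2w\|\varphi\|_\infty+|K|\,\|\nabla\varphi\|_\infty .$$
In both cases the bound is $C(\|\varphi\|_\infty+s\|\nabla\varphi\|_\infty)|K|^{1/2}$. Apply Cauchy–Schwarz over the cells. ∎

The lemma places no condition on the spacing of the lines. Nearly coincident inputs with large cancelling coefficients are therefore covered.

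### B.2 A local inequality

We use a Whitney cover of the $(a,t)$-plane minus the line $a=0$. For each $s\in2^{\mathbb Z}$, take the squares $Q$ of half-side $s$ whose centers $(a_Q,t_Q)\in s\mathbb Z^2$ satisfy $5s\le|a_Q|\le10s$. There is a smooth partition of unity $\phi_Q$ on $\{a\ne0\}$, with $\phi_Q$ supported in $Q$ and $k$th derivatives $O(s^{-k})$.

Let $Q^*$ be the concentric closed square of half-side $4s$. It lies in $\{s\le|a|\le14s\}$, so these squares have bounded overlap. Put
$$m_Q=\#\{\ell\in\mathcal S:(a_\ell,t_\ell)\in Q^*\},\qquad\text{so that}\qquad\sum_Qm_Q\le C|\mathcal S|. \tag{5}$$

A *window* is a pair $(x,R)$ with $R>0$ and $x$ on the axis $a=b=0$. Say that $Q$ *meets* the window if it meets $\{|a|\le R,\ |t-t_x|\le R\}$. This forces $s\le R/4$. Define
$$\Sigma(x,R)=\sum_{Q\text{ meets }(x,R)}m_Q^2,\qquad 
\mathcal E(x,R)=\int_{|y-x|\le7R}\Big(\frac{|a|+|b|}{R}\Big)^{1/2}Z^2 .$$

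**Lemma B.3.** *Let $\Xi$ be smooth and supported in $\{|y-x|\le R\}$, with $k$th derivatives $O(R^{-k})$ for $0\le k\le3$. Then*
$$\Big|\sum_\ell(P_{\ell,1}-P_{\ell,3})\,a_\ell\,\Xi(\ell)\Big|\le C\big(\Sigma\,\mathcal E/R\big)^{1/2}.$$
*This remains true with any quadrant $\mathsf H(\pm a)\mathsf H(\pm b)$ in the definition of $Z$. Under the coset hypothesis of Theorem B.1, each nonzero $m_Q$ may be replaced by $1+s/\gamma$.*

*Proof.* Fix $Q$ meeting the window and put $X=a\,\Xi\,\phi_Q$. We show that
$$\Big|\sum_\ell(P_{\ell,1}-P_{\ell,3})X(\ell)\Big|\le Cm_Q(\mathcal E_Q/R)^{1/2}, \tag{6}$$
where $\mathcal E_Q$ is the part of $\mathcal E$ with $(a,t)\in Q^*$. The lemma then follows by summing over $Q$, using Cauchy–Schwarz and bounded overlap. We may assume $m_Q\ge1$, since otherwise the left side vanishes.

**Coefficients as jumps.** Let $\mathcal J(Z,\varphi)$ be the sum, over planes of constant $t$, of $\iint[Z]\varphi\,da\,db$, with jumps taken as $t$ increases. Probe $\ell$ jumps across $t=t_\ell$ by $P_{\ell,1}-P_{\ell,3}$ on $\{a>a_\ell,\ b>b_\ell\}$, and has no other jump of this kind. The sum in (6) is therefore $\mathcal J(Z,\varphi)$ with $\varphi=\partial_a\partial_bX$. The derivative bounds give $|\varphi|+s|\nabla\varphi|\le C/R$.

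Let $\beta$ be a smooth probability density on $[a_Q-s,a_Q+s]$ with $|\beta|+s|\beta'|\le C/s$. Put
$$Z_u(a,b,t)=Z(a,b,t)-Z(a+u,b,t),\qquad\varphi_u=\varphi\cdot\beta(a+u).$$
Because $\int\varphi\,da=0$ for each $b,t$,
$$\mathcal J(Z,\varphi)=\int_{|u|\le2s}\mathcal J(Z_u,\varphi_u)\,du. \tag{7}$$

**Slicing.** Fix $\sigma=y_4-y_2=t+b-a$ and parametrize this slice by $(a,b)$. Planes of constant $t$ become diagonal lines, and
$$\mathcal J(Z_u,\varphi_u)=\int J(Z_u|_\sigma,\varphi_u|_\sigma)\,d\sigma .$$
Put $b_\sigma=\sigma+a_Q-t_Q$. On the slice, $\varphi_u$ is supported in
$$Q_\sigma=\{|a-a_Q|\le2s,\ |b-b_\sigma|\le2s\},$$
and it vanishes unless $|b_\sigma|\le2R$. For such $\sigma$, both evaluation points of $Z_u$ on $Q_\sigma$ project into $Q^*$ and lie within $7R$ of $x$.

A probe not counted by $m_Q$ falls into one of three cases on $Q_\sigma$.

- If $a_\ell<a_Q-4s$, label 2 loses at both evaluation points. The shift changes only $y_2$, so the probe cancels in $Z_u$.
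- If $a_\ell>a_Q+4s$ or $t_\ell>t_Q+4s$, label 1 loses. The contribution is a function of $b$ alone.
- If $t_\ell<t_Q-4s$, label 3 loses. The contribution is a function of $a$ alone.

For almost every $\sigma$, the other probes and the quadrant are locally constant off $O(m_Q)$ admissible lines. Under the coset hypothesis, only $O(1+s/\gamma)$ distinct such lines meet $Q_\sigma$. Lemma B.2 and (7) give
$$|\mathcal J(Z,\varphi)|\le\frac{Cm_Q}{R}\sup_{|u|\le2s}\int_{|b_\sigma|\le2R}\|Z_u\|_{L^2(Q_\sigma)}\,d\sigma .$$

At both evaluation points $|a|\ge s$, so $|b_\sigma|\le2(|a|+|b|)$. By Cauchy–Schwarz, the last integral is at most
$$C\Big(\int_{|b_\sigma|\le2R}(R/|b_\sigma|)^{1/2}d\sigma\Big)^{1/2}\mathcal E_Q^{1/2}\le C(R\,\mathcal E_Q)^{1/2}.$$
This proves (6). ∎

### B.3 Proof of Theorem B.1

**Every window carries error.** Derivatives in the four label directions are
$$\partial_1=-\partial_a-\partial_t,\qquad\partial_2=\partial_a,\qquad\partial_3=\partial_t-\partial_b,\qquad\partial_4=\partial_b.$$
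Put $\mathcal D=\partial_1\partial_2\partial_3\partial_4$ and let $\psi$ be smooth with compact support. Integrating over an orthant gives $\int I_{\ell,i}\mathcal D\psi=-\partial_i\psi(\ell)$. Integrating over the quadrant gives
$$\int\mathsf H(a)\mathsf H(b)\mathcal D\psi=\int\partial_1\partial_3\psi(0,0,t)\,dt=\int\psi_{ab}(0,0,t)\,dt,$$
because $t$-derivatives integrate to zero. Consequently
$$\int\psi_{ab}(0,0,t)\,dt=-\int Z\,\mathcal D\psi-\sum_{\ell,i}P_{\ell,i}\,\partial_i\psi(\ell). \tag{8}$$

Take $\psi=ab\,\zeta((y-x)/R)$, where $\zeta\ge0$ is a fixed smooth bump supported in the unit ball with $\zeta(0)>0$. The left side of (8) equals $cR$. Since $|\mathcal D\psi|\le CR^{-2}$, weighted Cauchy–Schwarz bounds the first term on the right by $C(\mathcal E/R)^{1/2}$. For the second term, write
$$\sum_iP_i\partial_i\psi=(P_2-P_3)\psi_a+(P_4-P_1)\psi_b+(P_3-P_1)(\psi_a-\psi_b+\psi_t).$$
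Each coefficient difference pairs a label in $\{1,2\}$ with one in $\{3,4\}$. Each of $\psi_a,\psi_b,\psi_t$ has the form $a\Xi$ or $b\Xi$, with $\Xi$ as in Lemma B.3.

Eight relabelings preserve the partition $\{\{1,2\},\{3,4\}\}$. They preserve the norm, the measure, the axis, and $|a|+|b|$, and they map quadrants to quadrants. After one of them, each term has the form in Lemma B.3. From now on, let the sums over $Q$ in (5) and in $\Sigma$ include all eight relabelings. Then (8) yields
$$\mathcal E(x,R)\ge\frac{cR^3}{1+\Sigma(x,R)}. \tag{9}$$

Use the windows with dyadic $R\le1/16$ and $t_x\in R\mathbb Z\cap[-1/2,1/2]$. Their balls of radius $7R$ lie in $[-1,1]^3$. For each $R$, a point belongs to $O(1)$ of these balls, and only if $|a|+|b|\le14R$. The weights in $\mathcal E$ thus have a bounded geometric sum, and
$$\sum_{\text{windows}}\mathcal E(x,R)\le C\int_{[-1,1]^3}Z^2. \tag{10}$$

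**Counting inputs.** We may assume that $M$ is large, by enlarging it. Keep the windows with $R\ge M^{-1/2}$. Their radii sum to at least $c_1\log M$.

Put $\mu=KM/\log M$, with a constant $K\ge1$ to be chosen. Call a window *crowded* if $\Sigma>\mu^2R^2$. The indicator of this property is at most
$$\sum_{Q\text{ meets }(x,R)}\min\{1,\ m_Q^2/(\mu R)^2\}.$$
Each $Q$ meets $O(1)$ windows of each radius. Summing a two-sided geometric series and using (5),
$$\sum_{\text{crowded}}R\le C\sum_Q\sum_{R\in2^{\mathbb Z}}\min\Big\{R,\frac{m_Q^2}{\mu^2R}\Big\}\le C\sum_Q\frac{m_Q}{\mu}\le\frac{C\log M}{K}.$$
Choose $K$ so that this is at most $(c_1/2)\log M$.

Since $\mu R\ge1$, every uncrowded window has $\mathcal E\ge cR/\mu^2$ by (9). Now (10) gives
$$\int_{[-1,1]^3}Z^2\ge\frac{c\log M}{\mu^2}\ge\frac{c'(\log M)^3}{M^2}.$$

**Counting grid lines.** We may assume that $\gamma$ is small, by dividing it by a fixed integer. Keep the windows with $R\ge\gamma$, and use the modified counts in Lemma B.3.

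For each $s\in[\gamma,R]$, the $O(R/s)$ squares of half-side $s$ meeting a window contribute $O(Rs/\gamma^2)$ to $\Sigma$. If $s<\gamma$ and $m_Q>0$, then $Q^*$ contains one of the $O(R/\gamma)$ possible pairs $(a_\ell,t_\ell)$ with $|a_\ell|\le14\gamma$ and $|t_\ell-t_x|\le3R$. By bounded overlap, these squares contribute $O(R/\gamma)$ in total.

Hence $\Sigma\le CR^2/\gamma^2$, and (9) gives $\mathcal E\ge cR\gamma^2$. Summing in (10) completes the proof. ∎

### B.4 Transfer to the target table

Relabel so that $r_1,r_2$ are the two smallest ratios and $r_3,r_4$ the two largest. With $r_*=(r_{(2)}r_{(n-1)})^{1/2}$, put
$$y_i=\log\frac{E_i}{p_i}\ \ (i=1,2),\qquad y_j=\log\frac{r_*E_j}{q_j}\ \ (j=3,4),\qquad z_k=\log E_k-y_1\ \ (k\ge5).$$
Fix $\kappa<\eta/6$ with $1/\kappa$ an integer. For a large constant $C_0$, define
$$\Omega=\{|a|,|b|,|t|\le\kappa,\ \ z_k\in[C_0,C_0+1]\text{ for all }k\ge5\}.$$

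At $p$, labels 3 and 4 have log-scores at least $y_j+D/2$. At weights $q/r_*$, labels 1 and 2 have log-scores at least $y_i+D/2$. The labels $k\ge5$ lose at both targets. Since $|y|<D/2$ on $\Omega$, we have $Y_{13}=\mathsf H(a)\mathsf H(b)$ there. By compactness and (1), the density of $(a,b,t,z)$ on $\Omega$ lies between two positive constants.

Let $V\in\mathcal H_S$. Zero weights in its inputs can be replaced by tiny positive weights, on the grid if required, without changing any winner on $\Omega$. For almost every fixed $z$, the labels $1,5,\dots,n$ have a fixed winner among themselves at each input. An input $w$ then acts as the probe
$$\ell_1=\max\Big\{\log\frac{w_1}{p_1},\ \max_{k\ge5}(\log w_k-z_k)\Big\},\qquad\ell_2=\log\frac{w_2}{p_2},\qquad\ell_j=\log\frac{r_*w_j}{q_j}\ \ (j=3,4).$$
For grid inputs, each difference lies in at most $n$ cosets of $\gamma\mathbb Z$. This property survives dilation by the integer $1/\kappa$.

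Apply Theorem B.1 after that dilation and integrate over $z$. We obtain
$$\mathbb E_G[(Y_{13}-V)^2;\Omega]\ge c\,v_*, \tag{11}$$
where $v_*=(\log M)^3/M^2$ if $|S|\le M$, and $v_*=\gamma^2\log(1/\gamma)$ if $S=S_\gamma$. This completes the proof of Theorem 3.1.

## C From residual variance to certificates

### C.1 A bounded perturbation with exact marginals

We prove the lower bounds in Theorem 4.1. Obtaining an alternative from a dual optimization follows the general approach of Polyanskiy & Wu (2026).

Keep $\Omega$ from Section B.4. List the distinct functions among $\mathbf 1_\Omega$ and $\mathbf 1_\Omega\mathbf 1\{G_w=i\}$, $w\in S$, as $f_1,f_2,\dots$. The list is finite even for $S_\gamma$, because only finitely many grid comparison planes meet $\Omega$. Let $\alpha$ minimize
$$\mathbb E_GZ^2+16\rho\|\alpha\|_1,\qquad Z=\mathbf 1_\Omega Y_{13}-\sum_k\alpha_kf_k .$$
The first-order conditions give
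$$|\mathbb E_GZf_k|\le8\rho,\qquad \nu:=\mathbb E_GZY_{13}=\mathbb E_GZ^2+8\rho\|\alpha\|_1 .$$
In particular, $|Z|\le1+\nu/(8\rho)$. By (11), $\nu\ge cv_*$.

We also have $\nu\ge c\rho^{2/3}$. To see this, put $R=\rho^{1/3}$ and choose a slice $z$ on which $\int Z^2\le C\nu$. Apply (8) with $\psi=ab\,\zeta(a/R)\zeta(b/R)\zeta(t/\kappa)$, where $\zeta$ is now a one-dimensional bump. Here $\|\mathcal D\psi\|_2\le C/R$ and $\|\nabla\psi\|_\infty\le CR$. Thus
$$c\le\sqrt\nu/R+R\|\alpha\|_1\le\sqrt\nu/R+\nu/R^2,$$
which proves the claim.

Put $\xi=2\rho Z/\nu$ and $\epsilon_0=16\rho^2/\nu=O(\rho^{4/3})$. For small $\rho$,
$$|\xi|\le\tfrac12,\qquad\mathbb E_G\xi Y_{13}=2\rho,\qquad\mathbb E_G\xi^2\le\epsilon_0,\qquad|\mathbb E_G\xi f_k|\le\epsilon_0 .$$

If label $i$ wins at $w$ somewhere on $\Omega$, then $w_i\ge\inf_\Omega E_i/\sum_kE_k\ge c_0$, for a constant $c_0\in(0,1]$. Set $\lambda=\epsilon_0/c_0$. The measure $(1-\lambda)(1+\xi)\Pr_G$ then gives $\{G_w=i\}$ mass at most $w_i$, for every $w\in S$ and every $i$. At each $w$, the deficits sum to the same missing mass.

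Define $F$ on $S$ by running the race under this subprobability measure. With the missing probability, it instead answers by inverse-CDF sampling from the normalized deficits. Outside $S$, it uses inverse-CDF sampling from $w$ with a separate uniform variable. This sampler has exact marginals, and
$$\mathbb E_FY_{13}\ge(1-\lambda)(\mathbb E_GY_{13}+2\rho)>\mathbb E_GY_{13}+\rho .$$

On $S$, the two samplers use a common response map. The divergence from the reference seed law to the alternative is
$$-\mathbb E_G\log[(1-\lambda)(1+\xi)]\le2\lambda+|\mathbb E_G\xi|+\mathbb E_G\xi^2\le C\rho^2/\nu .$$

We use the standard stopped chain rule, in the form of Anonymous (2026, Lemma B.2). For two seed laws with a common response map, the divergence between the reports is at most the one-seed divergence times the expected number of opened seeds under the first law. It follows by revealing each seed at its first query.

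The event $\{\widehat B\le\rho\}$ has probability at least $1-\delta$ under $G$ and at most $\delta$ under $F$. The reports therefore have divergence at least $c\log(1/\delta)$, and
$$\mathbb E_G[\text{opened seeds}]\ge c\log(1/\delta)\,\nu/\rho^2\ge c'\log(1/\delta)\big[\rho^{-4/3}+v_*\rho^{-2}\big].$$
Both call costs are at least as large.

### C.2 Evaluating a wedge residual with bounded expected calls

Take $W$ and $V$ from Proposition A.2. For an arbitrary sampler, read $I_{\ell,i}$ from its actual answer at $\ell$. Read $W$ as the product in (2), and each box $\mathbf 1_B$ as its alternating corner sum. Exact marginals give $\mathbb E_FV=\mathbb E_GV$.

**Two audits.** Let $V'=\sum_B\alpha_B\mathbf 1_B$ be a partial sum of $V$, with mass $\|V'\|=\sum_B|\alpha_B|$. Given predictions $\widehat{\mathbf 1}_B\in[-4,4]$, draw a fresh box $B'$ with probability $|\alpha_{B'}|/\|V'\|$. Query its corners and return
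$$\sum_B\alpha_B\widehat{\mathbf 1}_B+\|V'\|\operatorname{sign}(\alpha_{B'})\big(\mathbf 1_{B'}-\widehat{\mathbf 1}_{B'}\big).$$
An empty sum returns zero. This is a prediction with an unbiased correction (Angelopoulos et al., 2023). Under every sampler, its mean given the seed is $V'$, and its magnitude is at most $12\|V'\|$.

The *plain audit* predicts zero. The *piloted audit* first locates each of the six differences $y_k-y_i$ among its values at all box corners, by binary search. Each comparison is one query with the other two groups masked. The audit predicts $I_{\ell,i}=1$ exactly when group $i$ wins its three comparisons at $\ell$. It uses $O(L)$ calls and adds at most six pool inputs per corner. Under $G$ it is exact.

**Choosing an audit.** Put $K=\lceil\log_2L\rceil$. For $k\le K$, let $x_k$ be $4^{-k}$ rounded up to a multiple of $\varepsilon$. For small $\varepsilon$, we have $6h\le x_k\le2\cdot4^{-k}$.

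For $k=1,\dots,K$ in turn, test whether $|a|>x_k$ using two comparison queries. Stop at the first positive answer. If there is none, set $k=K+1$ and $x_k=0$. Define
$$V^{\rm fine}=\sum_{13s\le x_k}V_s,\qquad V^{\rm coarse}=V-V^{\rm fine},\qquad\pi_k=\min\{1,2^k/L\}.$$
Run the plain audit on $V^{\rm fine}$. Draw a fresh Bernoulli variable $\iota$ with mean $\pi_k$, and run the piloted audit on $V^{\rm coarse}$ only if $\iota=1$. Return
$$\widetilde Z=\frac{\iota}{\pi_k}\big(W-\widetilde V^{\rm coarse}\big)-\widetilde V^{\rm fine}.$$

**Lemma C.1.** *Under every sampler, $\widetilde Z$ has mean $W-V$ given the seed, satisfies $|\widetilde Z|\le C/h$, and uses $O(L)$ calls. Under $G$, we have $\mathbb E\widetilde Z^2\le Ch^2$, and the expected number of calls is $O(1)$.*

*Proof.* The seed determines $k$ and the pilot predictions, so unbiasedness follows from the fresh draws. Proposition A.2 gives $\|V\|\le C/h$. If $k\le K$, it also gives $\|V^{\rm coarse}\|\le CL^2$. Since $\pi_{K+1}=1$ and $\pi_k\ge1/L$, we obtain $|\widetilde Z|\le C(1/h+L^3)\le C'/h$.

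Under $G$, stopping at $k\le K$ implies $\operatorname{dist}\ge|a|>x_k$, so every fine box vanishes. For $k=K+1$ there are no fine boxes. Hence $\widetilde Z=\iota(W-V)/\pi_k$, and
$$\mathbb E_G\widetilde Z^2\le Ch^2+\sum_{k\le K}L2^{-k}\,\mathbb E_G[(W-V)^2;\operatorname{dist}>x_k]\le Ch^2+CL\varepsilon^2\sum_kk2^{-k}\le C'h^2 .$$
Index $k$ has reference probability $O(4^{-k})$. Given $k$, the expected cost is $O(k+L\pi_k)=O(2^k)$. The resulting series converges. ∎

### C.3 The certificate and its call cap

Let $\varepsilon_\rho$ be the small solution of $\varepsilon^2\log(1/\varepsilon)=\rho^{2/3}$. For a budget $M$, take $\varepsilon=\max\{\varepsilon_\rho,C\log M/M\}$. For the grid, take the least multiple of $\gamma$ that is at least $\varepsilon_\rho$. If this $\varepsilon$ is not small, the claimed cost has order $\rho^{-2}\log(1/\delta)$, and direct estimation from $\{p,q\}$ attains it.

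Otherwise, the pool consists of $S_0$, the two inputs defining each wedge, all box corners, and all comparison queries. It has $O(L/\varepsilon)$ inputs and meets the size or grid constraint. Moreover,
$$\rho^{2/3}\le h^2\le C(\rho^{2/3}+v_*),\qquad L\le C\log(1/\rho).$$

Write Lemma A.1 as $Y_{ij}=A_{ij}+\sum\pm W$, with $A_{ij}\in\mathcal H_{S_0}$. On each seed, use the actual answers to compute
$$\Big(Y_{ij}-A_{ij}-\sum\pm W\Big)+\sum\pm\widetilde Z.$$
Subtract its known reference mean and call the result $T_{ij}$. The parenthesis is bounded under every sampler and vanishes under $G$. Exact marginals and Lemma C.1 give
$$\mathbb E_FT_{ij}=\mathbb E_FY_{ij}-\mathbb E_GY_{ij},\qquad|T_{ij}|\le C/h,\qquad\mathbb E_GT_{ij}^2\le Ch^2 .$$

We finish with a betting test (Waudby-Smith & Ramdas, 2024). Put $\rho'=\rho/n^2$ and $\lambda=c\rho/h^2$, with $c$ small. Since $h^3\ge\rho$, the factors
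$$B_{ij}=1+\lambda(\rho'-T_{ij})$$
lie in $[1/2,3/2]$. Use $N=\lceil Ch^2\rho^{-2}\log(1/\delta)\rceil$ seeds. Report $\rho$ if, for every cell, the product of its $N$ factors is at least $1/\delta$. Otherwise report 1.

If $d(F)>\rho$, some cell has $\mathbb E_FT_{ij}\ge\rho'$. Its factors have mean at most one, so Markov's inequality proves honesty. Under $G$, the bound $(1+x)^{-1}\le1-x+2x^2$ gives $\mathbb E_GB_{ij}^{-1}\le1-\lambda\rho'/2$. The probability of reporting 1 is therefore at most
$$n^2\delta^{-1}e^{-N\lambda\rho'/2}\le\delta/2 .$$

Finally, stop and report 1 if the number of calls would exceed $C'N$. This preserves honesty. Under $G$, the per-seed costs are independent, have mean $O(1)$, and are bounded by $O(L)$. For large $C'$, a Chernoff bound shows that the cap is reached with probability at most $e^{-N/L}\le\delta/2$.

The certificate is thus reference-complete. It has a deterministic call cap of order $\log(1/\delta)[\rho^{-4/3}+v_*\rho^{-2}]$, which bounds all three costs. This completes the proof of Theorem 4.1. ∎
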